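\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sT}{{\sf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SBC}{{\sf SBC}}

\title{Optimal estimation of spatial allele frequency covariances with unknown means, with applications to samples from a bounded region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The covariance of allele frequencies between two places measures the ancestry that their populations share. It has to be estimated without knowing the mean frequency of any SNP or, often, the origin of any individual. Bhaskar, Javanmard, Courtade and Tse estimate it from $n$ individuals and $p$ SNPs with entrywise error of order $\sqrt{\log n/p}+\sqrt{\kappa/n}+1/n$, where $\kappa/n$ is the average covariance in the sample. On a bounded region this average need not tend to zero, and their estimator is then inconsistent. Later kinship estimators have a similar bias. We give a semidefinite estimator that, under the same assumptions, replaces $\sqrt{\kappa/n}$ by the least penalized variance of any signed weighting of the sample. We find the exact limit of its error on a compact region, and show that the limit reflects a failure of identifiability.

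We then determine the minimax rate on the unit square for every class of covariances whose spectral densities lie under a Denjoy--Carleman envelope. One estimator attains all these rates, without knowing the class or the locations. Uniform consistency is possible exactly when the class is quasi-analytic. For spectral decay $\exp(-c|\omega|^\gamma)$ the rate is $(\log\log p/\log p)^{2-2/\gamma}$ if $\gamma>1$, $(\log\log p)^{-2}$ if $\gamma=1$, and constant if $\gamma<1$.

\section{Introduction}
Individuals from nearby places tend to carry the same alleles, to the point that genotypes alone can reproduce a map of Europe (Novembre et al., 2008). Spatial models describe this effect through a covariance function for allele frequencies (Wasser et al., 2004; Bradburd et al., 2016). Bhaskar et al.\ (2017) left the form of this function $\eta$ unspecified and based their localization method {\sf GAP} on estimates of its values. Their Theorem~1 states that, with probability at least $1-(n+1)^{-2}$, their estimates of $\eta(0)$ and of all the covariances $K_{ij}=\eta(z_i-z_j)$ between sampled individuals have error at most
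\begin{equation}\label{eq:old}
5\sqrt{\frac{2\log(n+1)}{p}}+16\sqrt{\frac{\kappa}{n}}+\frac8n,
\qquad \frac{\kappa}{n}=\frac1{n^2}\sum_{i,j}K_{ij}.
\end{equation}
The middle term comes from substituting sample averages for the unknown mean frequencies. If $\eta$ is bounded below by a positive constant over the sampled region, no amount of data makes this term small.

The bias has since been studied in the kinship literature. Allele matching determines all covariances up to one additive constant, which we call the baseline. Weir and Goudet (2017) fix the baseline by setting the average kinship to zero, and Ochoa and Storey (2021) fix it by setting the smallest kinship to zero. In the present model these choices leave errors of about $\kappa/n$ and $|\min_{i,j}K_{ij}|$, respectively. Neither is consistent for a Gaussian-shaped covariance on the unit square. Work on denoising pairwise distances (Li et al., 2025) concerns quantities from which the baseline cancels.

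In this work we determine how well the baseline can be learned. Our estimator, {\sf Semidefinite Baseline Calibration} (\SBC), subtracts the largest constant that leaves a valid covariance matrix, up to sampling error. Its bound improves on \eqref{eq:old} for every model and every sample (Theorem~\ref{thm:oracle}). On a compact region its error converges to the variance of the best linear unbiased estimator of the mean, which is the part of $\eta$ that genotypes cannot identify in general (Theorem~\ref{thm:limit}). Our main result gives the minimax rate for each class in a general family of smoothness classes and shows that \SBC{} attains it (Theorem~\ref{thm:minimax}). The rate is $T^{-2}$, where $T$ is the distance to which a smooth field can be extrapolated beyond the sampled region. The proofs draw on the theory of quasi-analytic functions, in particular on an argument of Bang (1953). Supplementary Information \S1 describes what is taken from earlier work.

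\section{Methods}
\subsection{Model}
We use the model of Bhaskar et al.\ (2017). The allele frequencies $q_1,\dots,q_p$ are independent $[0,1]$-valued random fields on a region $\cZ\subset\R^2$, with
\[
\E\, q_\ell(z)=\mu_\ell,\qquad {\rm Cov}\big(q_\ell(z),q_\ell(z')\big)=\eta(z-z').
\]
We call such a family a \emph{model with covariance $\eta$}. The $n\ge2$ individuals have deterministic locations $z_1,\dots,z_n\in\cZ$. Given the fields, the genotypes $x_{i\ell}\sim{\sf Binomial}(2,q_\ell(z_i))$ are independent. Only the genotypes are observed. The target is the matrix $K_{ij}=\eta(z_i-z_j)$, whose diagonal entries equal $\eta(0)$.

Write $\be=(1,\dots,1)^\sT$ and $\eps=\sqrt{\log(n+1)/(2p)}$. For $\lambda\ge0$, define
\begin{equation}\label{eq:V}
V(\lambda)=\inf\big\{w^\sT Kw+\lambda\|w\|_1^2:\ w\in\R^n,\ \be^\sT w=1\big\}.
\end{equation}
Here $w^\sT Kw$ is the variance of $\sum_iw_iq_\ell(z_i)$ as an estimator of $\mu_\ell$. The weights may be negative, which permits extrapolation. The \emph{fill distance} of the sample is $h=\sup_{z\in\cZ}\min_i|z-z_i|$.

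\subsection{Algorithm}
\SBC{} has three steps and no tuning parameters.

\smallskip\noindent(1) Compute the allele matching matrix
\[
S_{ij}=\frac1{4p}\sum_{\ell=1}^p(x_{i\ell}-1)(x_{j\ell}-1)\quad(i\ne j),\qquad
S_{ii}=\frac1{4p}\sum_{\ell=1}^p\big(2(x_{i\ell}-1)^2-1\big).
\]
(2) Solve the following semidefinite program in $\beta\in\R$ and $\Gamma\in\R^{n\times n}$:
\begin{equation}\label{eq:sdp}
\text{maximize }\beta\quad\text{subject to}\quad\Gamma\succeq0,\quad\Gamma_{11}=\dots=\Gamma_{nn},\quad\max_{i,j}|\Gamma_{ij}+\beta-S_{ij}|\le\eps.
\end{equation}
(3) Take any maximizer $(\tilde\beta,\tilde K)$. Report $\tilde K_{ij}$ for $\eta(z_i-z_j)$ and $\tilde K_{11}$ for $\eta(0)$. If the program is infeasible, report zero.

\section{Results}
All proofs are in Supplementary Information \S2.

\subsection{Finite-sample accuracy}
\begin{thm}\label{thm:oracle}
For every model and all locations, with probability at least $1-(n+1)^{-2}$,
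\[
-V(2\eps)-2\eps\ \le\ \tilde K_{ij}-K_{ij}\ \le\ -V(0)+2\eps\qquad\text{for all }1\le i,j\le n.
\]
\end{thm}

\begin{remark}
Equal weights give $V(2\eps)\le\kappa/n+2\eps$. The error is therefore at most $4\eps+\kappa/n$, whereas \eqref{eq:old} equals $10\eps+16\sqrt{\kappa/n}+8/n$ and $\kappa/n\le1/4$. Other weights can do much better. If some $m$ individuals have pairwise covariances at most $a\ge0$, then $V(2\eps)\le\eta(0)/m+a+2\eps$, wherever the remaining individuals come from.
\end{remark}

\begin{remark}\label{rem:pos}
If $K$ is known to have nonnegative entries, we can add the constraints $\Gamma_{ij}\ge0$ to \eqref{eq:sdp}. The absolute error is then at most $2\eps+\min\{V(2\eps),\ \min_{i,j}K_{ij}+2\eps\}$. This includes the guarantee of the minimum-kinship calibration.
\end{remark}

\subsection{Identifiability on a bounded region}
Let $v_*(\eta)$ be the infimum of $\sum_{a,b}w_aw_b\,\eta(y_a-y_b)$ over finite sets of points $y_a\in\cZ$ and real weights with sum one. Let $G_\eta$ denote a centered Gaussian field on $\cZ$ with covariance $\eta$. Put $\tau(\eta)=(\E\sup_{\cZ}G_\eta^2)^{1/2}$ if this field has a continuous version, and $\tau(\eta)=\infty$ otherwise. We use bounds on $\tau$ only to construct frequencies that stay in $[0,1]$. For a H\"older continuous covariance on a compact region, such bounds hold after multiplication by a small constant.

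\begin{thm}\label{thm:limit}
Let $\cZ$ be compact, let $\eta$ be continuous, and write $v_*=v_*(\eta)$.
\begin{enumerate}
\item[(a)] If $n\to\infty$, $\log n/p\to0$ and $h\to0$, then $\max_{i,j}|\tilde K_{ij}-(K_{ij}-v_*)|\to0$ in probability.
\item[(b)] Suppose $\tau(\eta)\le1/4$. There is a model with covariance $\eta$ whose genotype distribution, for all choices of locations, is a mixture of the genotype distributions of models with covariance $\eta-v_*$. Hence every estimator of $\eta(0)$ errs by at least $v_*/2$, with probability at least $1/2$, under one of these models.
\end{enumerate}
\end{thm}

Since $v_*(\eta-v_*)=0$, \SBC{} is consistent for the covariance $\eta-v_*$. By (b), any estimator with this property must share the asymptotic error $v_*$ at some model with covariance $\eta$.

When the region is just the set of sampled sites, there is also a finite-sample lower bound for each individual covariance. It matches Theorem~\ref{thm:oracle} up to a polynomial change in the argument of $V$.

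\begin{propo}\label{prop:local}
Let $\cZ=\{z_1,\dots,z_n\}$, $p\ge\max(n,36)$ and $\tau(\eta)\le1/10$. Put $\delta=V(p^{-7})$ and $\eta^0(z)=\eta(z)-\delta+p^{-6}\mathbf 1\{z=0\}$. Every estimator of $\eta(0)$ errs by at least $(\delta-p^{-6})/2$, with probability at least $1/3$, under some model with covariance $\eta$ or $\eta^0$.
\end{propo}

\subsection{Minimax rates for smooth covariances}
Now let $\cZ=[0,1]^2$. Fix $A>0$ and any sequence of real numbers $1\le R_1\le R_2\le\cdots$. Define the envelope
\[
s(r)=\prod_{k\ge1}\min\{1,R_k/r\},\qquad s(0)=1.
\]
Let $\mathcal M$ be the class of models whose covariance has the form
\[
\eta(z)=\int_{\R^2}e^{{\rm i}\langle\omega,z\rangle}f(\omega)\,d\omega,\qquad f\text{ even},\quad 0\le f(\omega)\le A\,s(|\omega|).
\]
The rate is expressed through the partial sums $T_k=1+\sum_{j\le k}1/R_j$. Set
\begin{equation}\label{eq:T}
N=\max\{k\ge1:\ k\log(eT_k)\le\log p\},\qquad T=T_N.
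\end{equation}

\begin{thm}\label{thm:minimax}
There are positive constants $c,C,p_0$, depending only on $A$ and $(R_k)$, such that the following holds for $p\ge p_0$ and $2\le n\le p$.
\begin{enumerate}
\item[(a)] If $h\le(\log p)^{-4}$, then under every model in $\mathcal M$, with probability at least $1-(n+1)^{-2}$,
\[
\max_{i,j}|\tilde K_{ij}-K_{ij}|\le C\,T^{-2}.
\]
\item[(b)] Fix any locations, any indices $i,j$, and any estimator of $K_{ij}$, which may use the locations. There is a model in $\mathcal M$, with $\eta\ge0$ on $\cZ-\cZ$, under which the estimator errs by at least $c\,T^{-2}$ with probability at least $1/3$.
\end{enumerate}
In particular, uniformly consistent estimation over $\mathcal M$ is possible if and only if $\sum_k1/R_k=\infty$.
\end{thm}

\begin{remark}
The last condition is the Denjoy--Carleman criterion for quasi-analyticity. The condition on $h$ holds with probability tending to one if $n\ge(\log p)^9$ locations are drawn independently from a density bounded away from zero.
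\end{remark}

For $R_k=\max\{1,ak^{1/\gamma}\}$ we have $\log(1/s(r))=(r/a)^\gamma/\gamma+O(\log(2+r))$. Any envelope $\exp(-cr^\gamma)$ therefore lies between constant multiples of two envelopes of this form. A constant sequence gives band-limited covariances. Table~\ref{tab} lists the resulting rates. A polynomially decaying envelope dominates a multiple of one with $\gamma<1$, so it belongs to the last row.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Spectral envelope & Order of $T$ & Minimax error\\
\midrule
Compact support & $\log p/\log\log p$ & $(\log\log p/\log p)^{2}$\\
$\exp(-c|\omega|^\gamma)$, $\gamma>1$ & $(\log p/\log\log p)^{1-1/\gamma}$ & $(\log\log p/\log p)^{2-2/\gamma}$\\
$\exp(-c|\omega|)$ & $\log\log p$ & $(\log\log p)^{-2}$\\
$\exp(-c|\omega|^\gamma)$, $\gamma<1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Minimax entrywise error on the unit square, up to constant factors. \SBC{} attains every row.}\label{tab}
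\end{table}

As an example, take $\eta(z)=\frac18e^{-|z|^2}$. It is the covariance of $\frac12+\frac12\cos(\langle\Omega,z\rangle+\Theta)$, with $\Omega\sim N(0,2I)$ and an independent uniform phase $\Theta$. Both $\kappa/n$ and $\min_{i,j}K_{ij}$ are at least $e^{-2}/8$, so the three earlier estimators are inconsistent. \SBC{} has error $O(\log\log p/\log p)$.

\section{Discussion}
The middle term of \eqref{eq:old} combines two effects. One is the cost of weighting all individuals equally, and \SBC{} removes it. The other is the difficulty of separating variation in the means $\mu_\ell$ from a component of the fields that is nearly constant over the region. Theorems~\ref{thm:limit} and~\ref{thm:minimax} measure this second effect. For quasi-analytic classes it vanishes, but only slowly. Knowing the locations, or knowing that covariances are nonnegative, does not improve the rate.

Our improvement concerns the covariances and the variance $\eta(0)$. The baseline cancels from the differences $\eta(0)-K_{ij}$ that {\sf GAP} uses for localization, and for these we improve only the constant in the term $\sqrt{\log n/p}$. We have not optimized the condition on $h$, and we have not evaluated \SBC{} on data. Sharp constants in Theorem~\ref{thm:minimax} and the treatment of linked SNPs remain open.

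\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bang T. 1953. The theory of metric spaces applied to infinitely differentiable functions. \emph{Math.\ Scand.} 1: 137--152.

Batenkov D, Demanet L, Mhaskar HN. 2019. Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35: 015011.

Bhaskar A, Javanmard A, Courtade TA, Tse D. 2017. Novel probabilistic models of spatial genetic ancestry with applications to stratification correction in genome-wide association studies. \emph{Bioinformatics} 33: 879--885. arXiv:1610.07306.

Bradburd GS, Ralph PL, Coop GM. 2016. A spatial framework for understanding population structure and admixture. \emph{PLoS Genet.} 12: e1005703.

Dette H, Zhigljavsky A. 2021. Reproducing kernel Hilbert spaces, polynomials, and the classical moment problem. \emph{SIAM/ASA J.\ Uncertain.\ Quantif.} 9: 1589--1614.

Donoho DL. 1988. One-sided inference about functionals of a density. \emph{Ann.\ Statist.} 16: 1390--1420.

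Gneiting T, Sasv\'ari Z, Schlather M. 2001. Analogies and correspondences between variograms and covariance functions. \emph{Adv.\ Appl.\ Probab.} 33: 617--630.

Grenander U. 1950. Stochastic processes and statistical inference. \emph{Ark.\ Mat.} 1: 195--277.

H\"ormander L. 1983. \emph{The Analysis of Linear Partial Differential Operators I}. Springer.

Kellogg OD. 1928. On bounded polynomials in several variables. \emph{Math.\ Z.} 27: 55--64.

Li K, Kluger Y, Landa B. 2025. Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise. arXiv:2507.18520.

Nazarov F, Sodin M, Volberg A. 2004. Lower bounds for quasianalytic functions, I. \emph{Math.\ Scand.} 95: 59--79.

Novembre J, et al. 2008. Genes mirror geography within Europe. \emph{Nature} 456: 98--101.

Ochoa A, Storey JD. 2021. Estimating $F_{ST}$ and kinship for arbitrary population structures. \emph{PLoS Genet.} 17: e1009241.

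Powers RT, St{\o}rmer E. 1970. Free states of the canonical anticommutation relations. \emph{Comm.\ Math.\ Phys.} 16: 1--33.

Wasser SK, et al. 2004. Assigning African elephant DNA to geographic region of origin. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} 101: 14847--14852.

Weir BS, Goudet J. 2017. A unified characterization of population structure and relatedness. \emph{Genetics} 206: 2085--2103.\par}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{\S\arabic{section}}
\begin{center}{\LARGE Supplementary Information}\end{center}

\section{Relation to previous estimators and techniques}
\begin{enumerate}
\item \emph{Sample centering} (Bhaskar et al., 2017). With $\hat\mu_\ell=\sum_ix_{i\ell}/(2n)$, their estimator of $\eta(0)$ has expectation $\eta(0)-p^{-1}\sum_\ell{\rm Var}(\hat\mu_\ell)\le\eta(0)-\kappa/n$. It concentrates around this expectation. So the bias belongs to the estimator and cannot be removed by a better analysis.

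\item \emph{Allele matching} (Weir and Goudet, 2017; Ochoa and Storey, 2021). Step (1) of \SBC{} is their statistic, up to an affine change. They use a model in which covariances scale with $\mu_\ell(1-\mu_\ell)$, and they point out that kinship is determined only relative to a reference. The errors quoted in the Introduction come from subtracting the average or the minimum of the entries of $S$ in the present model. Step (2) takes an extreme value of a parameter over a confidence set, as in the one-sided inference of Donoho (1988).

\item \emph{Linear estimation of a mean} (Grenander, 1950). The quantity $v_*$ is classical, as is the question of which constants turn a variogram into a covariance (Gneiting et al., 2001). Dette and Zhigljavsky (2021) relate the vanishing of $v_*$ for smooth kernels to determinacy of the moment problem. These results take the covariance or variogram as given. Here it is unknown and is observed through finitely many genotypes at unknown locations.

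\item \emph{Quasi-analytic continuation.} Lemma~\ref{lem:bang} is Bang's argument; see also Nazarov et al.\ (2004). The starting point of Lemma~\ref{lem:flat} is the standard convolution of boxes (H\"ormander, 1983, Section 1.3). Logarithmic extrapolation ranges for entire functions were studied by Batenkov et al.\ (2019).
\end{enumerate}

\section{Proofs}
Rescaling the weights in \eqref{eq:V} gives
\begin{equation}\label{eq:hom}
u^\sT Ku+\lambda\|u\|_1^2\ge V(\lambda)\,(\be^\sT u)^2\qquad\text{for all }u\in\R^n.
\end{equation}
In particular $K-V(0)\be\be^\sT\succeq0$. In the same way, $\eta-v_*$ is positive semidefinite on $\cZ$.

\subsection{Proof of Theorem \ref{thm:oracle}}
Given the fields, the contribution of SNP $\ell$ to $pS_{ij}$ has mean $(q_\ell(z_i)-\frac12)(q_\ell(z_j)-\frac12)$. This holds for $i=j$ as well. Hence $\E S_{ij}=K_{ij}+b$, where $b=p^{-1}\sum_\ell(\mu_\ell-\frac12)^2$. The contributions are independent and lie in $[-\frac14,\frac14]$. By Hoeffding's inequality and a union bound, the event
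\[
\max_{i,j}|S_{ij}-K_{ij}-b|\le\eps
\]
fails with probability at most $n(n+1)e^{-8p\eps^2}\le(n+1)^{-2}$. We work on this event.

The pair $(b+V(0),\,K-V(0)\be\be^\sT)$ is feasible for \eqref{eq:sdp}. Every feasible $\beta$ is at most $S_{11}+\eps$, so a maximizer exists by compactness, and $\tilde\beta-b\ge V(0)$. We can write
\[
\tilde K=K-(\tilde\beta-b)\be\be^\sT+\Delta,\qquad\max_{i,j}|\Delta_{ij}|\le2\eps.
\]
For every $w$ with $\be^\sT w=1$,
\[
0\le w^\sT\tilde Kw\le w^\sT Kw-(\tilde\beta-b)+2\eps\|w\|_1^2.
\]
Thus $V(0)\le\tilde\beta-b\le V(2\eps)$, which proves the theorem.

In the setting of Remark~\ref{rem:pos}, the pair $(b,K)$ remains feasible, so $\tilde\beta\ge b$. The bound $\tilde\beta-b\le V(2\eps)$ is unchanged, and $\tilde K_{ij}\ge0$ gives $\tilde\beta-b\le K_{ij}+2\eps$ for all $i,j$.\qed

\subsection{Proof of Theorem \ref{thm:limit}}
The following change of measure turns Gaussian fields into bounded ones.

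\begin{lemma}\label{lem:bounded}
Let $W$ be a symmetric random element of a separable Banach space, with $\E\|W\|^2=t^2<\infty$. There is a symmetric random element $\bar W$ with the same second moments and $\|\bar W\|\le t$.
\end{lemma}
\begin{proof}
We may assume $t>0$. Let $\bar W=tW/\|W\|$ under the measure with density $\|W\|^2/t^2$. In the expectation of a product of two linear functionals, the factors $\|W\|^2/t^2$ cancel.
\end{proof}

For (a), we have $v_*\le V(0)\le V(2\eps)$. Fix points and weights that nearly attain $v_*$, and move each point to a nearest sampled location. Merging weights does not increase their $\ell_1$ norm. Since $\eta$ is continuous and $h,\eps\to0$, we get $\limsup V(2\eps)\le v_*$. Now apply Theorem~\ref{thm:oracle}.

For (b), let $G^0$ be a centered Gaussian field with covariance $\eta-v_*$, and let $Z$ be an independent standard normal variable. Then $G^0+\sqrt{v_*}Z$ has the law of $G_\eta$. So $G^0$ has a continuous version, and Jensen's inequality conditional on $G^0$ gives $\E\sup(G^0)^2\le1/16$. Also $v_*\le\eta(0)\le1/16$.

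Apply Lemma~\ref{lem:bounded} in $C(\cZ)$, and let $\zeta$ be an independent uniform sign. The field
\[
q=\tfrac12+\zeta\sqrt{v_*}+\bar G^0
\]
takes values in $[0,1]$ and has mean $\frac12$ and covariance $\eta$. Given $\zeta$, it has constant mean $\frac12+\zeta\sqrt{v_*}$ and covariance $\eta-v_*$. Take independent copies for the $p$ SNPs and condition on their signs. This gives the required mixture. An estimate cannot be at distance less than $v_*/2$ from both $\eta(0)$ and $\eta(0)-v_*$, and the last assertion follows.\qed

\subsection{Proof of Proposition \ref{prop:local}}
The next lemma is also used for Theorem~\ref{thm:minimax}(b). It shows that covariances which differ by nearly a constant can produce nearly the same genotypes.

\begin{lemma}\label{lem:couple}
Let $\cZ$ be compact and $p\ge\max(n,36)$. Let $\eta^0,\eta^1$ be covariances on $\cZ$ with $\tau(\eta^0),\tau(\eta^1)\le1/8$, and let $K^0,K^1$ be their matrices at the sampled locations. Suppose that $0\le\delta\le1/64$ and
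\[
\max_{i,j}|K^1_{ij}-K^0_{ij}-\delta|\le p^{-6}.
\]
Then every estimator of $K_{ij}$ errs by at least $|K^1_{ij}-K^0_{ij}|/2$, with probability at least $1/3$, under some model with covariance $\eta^0$ or $\eta^1$.
\end{lemma}

\begin{proof}
\emph{A Gaussian coupling.} Let $G^0$ be a centered Gaussian field with covariance $\eta^0$, and let $Z$ be an independent standard normal variable. The vector $Y^0=(G^0(z_i)+\sqrt\delta Z)_i$ has covariance $\Sigma=K^0+\delta\be\be^\sT$. After enlarging the probability space, we can write $Y^0=\Sigma^{1/2}\xi$, where $\xi$ is standard normal and jointly Gaussian with $(Z,G^0)$. Put $Y^1=(K^1)^{1/2}\xi$.

For positive semidefinite matrices, the inequality of Powers and St{\o}rmer (1970) states that $\|B^{1/2}-B'^{1/2}\|_F^2\le\|B-B'\|_*$, where $\|\cdot\|_*$ is the trace norm. Therefore
\begin{equation}\label{eq:close}
\E|Y^1-Y^0|^2\le\|K^1-\Sigma\|_*\le n^2p^{-6}.
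\end{equation}
Extend $Y^1$ to a continuous Gaussian field $G^1$ with covariance $\eta^1$ by adding an independent residual field to the best linear predictor from the sampled locations. Then $(Z,G^0,G^1)$ is jointly Gaussian.

\emph{Bounded fields.} Let $\chi(z)=\E[ZG^1(z)]$ and $H=G^1-Z\chi$. Then $|\chi|\le1/8$ and $\E\sup H^2\le1/16$, and the pair $(G^0,H)$ is independent of $Z$. Apply Lemma~\ref{lem:bounded} to this pair, in $C(\cZ)^2$ with the maximum norm. The resulting pair $(\bar G^0,\bar H)$ is bounded by $\sqrt5/8<3/8$. With an independent uniform sign $\zeta$, define the $[0,1]$-valued fields
\[
q^0=\tfrac12+\zeta\sqrt\delta+\bar G^0,\qquad q^1=\tfrac12+\zeta\chi+\bar H.
\]
The field $q^1$ has mean $\frac12$ and covariance $\eta^1$. Given $\zeta$, the field $q^0$ has constant mean and covariance $\eta^0$. All second moments have been preserved, so \eqref{eq:close} gives $\sum_i\E(q^1(z_i)-q^0(z_i))^2\le n^2p^{-6}$.

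\emph{Genotypes.} Use independent copies of $(q^0,q^1)$ for the SNPs, and draw the alleles from common uniform variables. The two genotype matrices differ with probability at most
\[
2p\sum_i\E|q^1(z_i)-q^0(z_i)|\le2n^{3/2}p^{-2}\le2p^{-1/2}\le\tfrac13.
\]
One matrix comes from a model with covariance $\eta^1$, and the other from a mixture of models with covariance $\eta^0$. When they agree, the estimator makes an error of the stated size for at least one of the two targets. So the two error probabilities sum to at least $2/3$.
\end{proof}

To prove the proposition, consider weights $w$ on the distinct sampled sites with sum one. Since $\|w\|_2^2\ge\|w\|_1^2/p$, we have $w^\sT Kw+p^{-6}\|w\|_2^2\ge\delta$. Hence $\eta^0$ is positive semidefinite on $\cZ$.

For an independent standard normal $Z$, the field $G_{\eta^0}+\sqrt\delta Z$ has the law of $G_\eta$ plus independent noise of variance $p^{-6}$ at each site. Jensen's inequality gives $\tau(\eta^0)\le1/10+\sqrt{n}\,p^{-3}\le1/8$. Also $\delta\le\eta(0)+p^{-7}\le1/64$. Apply Lemma~\ref{lem:couple} with $\eta^1=\eta$ and $i=j$.\qed

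\subsection{Proof of Theorem \ref{thm:minimax}(a)}
From now on, $c$ and $C$ denote positive constants depending only on $A$ and $(R_k)$, and $p$ is sufficiently large in terms of these. Since $(R_k)$ is nondecreasing, $T_{jk}\le jT_k$. The definition \eqref{eq:T} and the inequality $T_{N+1}\le2T$ give
\begin{equation}\label{eq:N}
N\log(eT)\le\log p\le4N\log(eT),\qquad T\le1+N\le1+\log p.
\end{equation}
In particular $N\to\infty$ as $p\to\infty$, and $T\to\infty$ if and only if $\sum_k1/R_k=\infty$.

\begin{lemma}\label{lem:bang}
Let $0<\rho_1\le\rho_2\le\cdots$ and $m_k=\rho_1\cdots\rho_k$, with $m_0=1$. Suppose that $|\phi^{(k)}|\le m_k$ on $\R$ and $|\phi^{(k)}(0)|\le e^{k-L}m_k$ for $0\le k\le L$. Then, for $0\le l<L$,
\[
|\phi(x)|\le e^{-l}\qquad\text{whenever}\quad|x|\le\frac1e\sum_{k=l+1}^L\frac1{\rho_k}.
\]
\end{lemma}
\begin{proof}
Call $x$ $d$-flat if $|\phi^{(k)}(x)|\le e^{k-d}m_k$ for all $k\le d$. Let $x$ be $d$-flat, with $1\le d\le L$, and let $|y|\le1/(e\rho_d)$. For $k<d$, Taylor's formula with the remainder involving $\phi^{(d)}$ gives
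\[
|\phi^{(k)}(x+y)|\le\sum_{j=0}^{d-k}e^{k+j-d}m_{k+j}\frac{|y|^j}{j!}\le e^{k-d}m_k\,e^{e\rho_d|y|}\le e^{k-d+1}m_k.
\]
So $x+y$ is $(d-1)$-flat. Start at $0$ and apply this for $d=L,\dots,l+1$.
\end{proof}

Put $\lambda=2\eps$ and $V=V(\lambda)$. Then $\lambda\le p^{-1/3}\le T^{-2}$ and $V\le\frac14+\lambda\le1$. By Theorem~\ref{thm:oracle}, it suffices to prove $V\le CT^{-2}$. This is immediate if $\sum_k1/R_k<\infty$. We may therefore assume that $T\to\infty$, and also that $V\ge T^{-2}$.

We construct a smooth function that is close to $V$ on the sample, and show that it stays close to $V$ on a disc of radius $cT$. A bound on its $L^2$ norm then finishes the proof.

\medskip\noindent{\bf Step (1): A function that is nearly constant on the sample.}
Since $\lambda>0$, the infimum in \eqref{eq:V} is attained at some $w$. Apply \eqref{eq:hom} to $w$ plus a small multiple, of either sign, of the $i$th coordinate vector. Comparing first-order terms gives
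\[
|(Kw)_i-V|\le\lambda\|w\|_1\le\sqrt{\lambda V}.
\]
Let $\hat w(\omega)=\sum_jw_je^{-{\rm i}\langle\omega,z_j\rangle}$, and define on all of $\R^2$
\[
g(z)=\int e^{{\rm i}\langle\omega,z\rangle}\hat w(\omega)f(\omega)\,d\omega.
\]
Then $g$ is real, $g(z_i)=(Kw)_i$, and $\int|\hat w|^2f=w^\sT Kw\le V$. Since $f\le A$, Plancherel's identity gives
\begin{equation}\label{eq:L2}
\int_{\R^2}g^2=4\pi^2\int|\hat w|^2f^2\le4\pi^2AV.
\end{equation}

Write $M_k=R_1\cdots R_k$. From $s(r)\le\min\{1,M_{2k+3}r^{-2k-3}\}$ we get $\int|\omega|^{2k}s(|\omega|)\,d\omega\le3\pi M_{2k+3}$. By the Cauchy--Schwarz inequality, $|\partial_u^kg|\le(3\pi AVM_{2k+3})^{1/2}$ for every unit vector $u$. Set
\[
C_0=1+\sqrt{3\pi AM_3},\qquad\phi=\frac{g-V}{C_0\sqrt V},\qquad\rho_k=\sqrt{R_{2k+2}R_{2k+3}},\qquad m_k=\rho_1\cdots\rho_k.
\]
We have shown that
\begin{equation}\label{eq:phi}
|\partial_u^k\phi|\le m_k\ \text{ on }\R^2\quad(k\ge0),\qquad|\phi(z_i)|\le p^{-1/6}\quad(1\le i\le n).
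\end{equation}

\medskip\noindent{\bf Step (2): Choosing the degree.}
Let $U_k=\sum_{j\le k}1/\rho_j$. Since $R_j\le\rho_j\le R_{5j}$, we have $T_k/5-1\le U_k\le T_k$. Put $N_0=\lfloor N/100\rfloor$, so that $T_{N_0}\ge T/200$. Let $J$ maximize $k^2/\rho_k$ over $1\le k\le N_0$. Then
\[
U_{N_0}-U_J\le\frac{J^2}{\rho_J}\sum_{k>J}\frac1{k^2}\le\frac J{\rho_J}\le U_J.
\]
Hence $J\ge U_J\ge cT$. For $k\le J$, maximality gives $\rho_k\ge\rho_J(k/J)^2$. Using also $J^k/k!\le e^J$, we obtain
\begin{equation}\label{eq:J}
m_k\ge e^{-2J}\rho_J^k\quad(k\le J),\qquad\frac1{\rho_1J}\le\frac J{\rho_J}\le T.
\end{equation}

\medskip\noindent{\bf Step (3): Small derivatives at the center.}
Let $z_*$ be the center of the square, and let $B$ be the disc about $z_*$ of radius $r=\min\{\frac12,\,10^{-4}J/\rho_J\}$. Let $P$ be the Taylor polynomial of $\phi$ at $z_*$ of degree $J-1$. On $B$ we have $|\phi-P|\le E$, where $E=m_Jr^J/J!$.

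Kellogg's inequality (1928) states that a polynomial of degree at most $J$ satisfies $|\nabla P|\le(J^2/r)\sup_B|P|$ on $B$. By \eqref{eq:N} and \eqref{eq:J}, $r/J^2\ge c(\log p)^{-3}\ge4h$. Every point of $B$ is within $2h$ of a sampled location that lies in $B$. So \eqref{eq:phi} gives $\sup_B|P|\le E+p^{-1/6}+\frac12\sup_B|P|$, that is,
\[
\sup_B|P|\le2(E+p^{-1/6}).
\]

A univariate polynomial of degree at most $J$ that is bounded by one on $[-r,r]$ is bounded by $(1+\sqrt2)^J\le3^J$ on the complex disc of radius $r$, by Bernstein's ellipse inequality. Apply this and Cauchy's estimate to $P$ along a diameter of $B$. For $k\le J/2$ and every unit vector $u$,
\begin{equation}\label{eq:deriv}
|\partial_u^k\phi(z_*)|\le2\cdot3^J\,k!\,r^{-k}\,(E+p^{-1/6}).
\end{equation}
For the first term, use $m_J\le m_k\rho_J^{J-k}$ and $k!/J!\le1/(J-k)!\le e^JJ^{k-J}$ to get
\[
k!\,r^{-k}E\le m_k\,e^J(r\rho_J/J)^{J-k}\le m_k\,(e/100)^J.
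\]
For the second term, \eqref{eq:J} gives
\[
k!\,r^{-k}\le m_k\,e^{2J}\big(J/(r\rho_J)\big)^k\le m_k\,(10^4e^2T)^J.
\]
Now $12e^2<100$. Also, since $J\le N/100$,
\[
(12\cdot10^4e^3T)^J\le(eT)^{15J}\le p^{0.15}\le p^{1/6}.
\]
Each of the two terms in \eqref{eq:deriv} is therefore at most $\frac12e^{-J}m_k$. Thus $|\partial_u^k\phi(z_*)|\le e^{-J}m_k$ for $k\le L:=\lfloor J/2\rfloor$.

\medskip\noindent{\bf Step (4): Extrapolation.}
Let $l=\lceil\log(2C_0T)\rceil$. We have $U_L\ge U_J/3\ge cT$, while $U_l\le l=o(T)$. Hence $l<L$ and $U_L-U_l\ge cT$. Apply Lemma~\ref{lem:bang} on every line through $z_*$. It gives $|\phi|\le1/(2C_0T)$ on a disc of radius $cT$. On this disc,
\[
|g-V|\le\frac{\sqrt V}{2T}\le\frac V2.
\]
Comparison with \eqref{eq:L2} yields $\pi(cT)^2V^2/4\le4\pi^2AV$. Hence $V\le CT^{-2}$.\qed

\subsection{Proof of Theorem \ref{thm:minimax}(b)}
We need a signed spectral density, under a multiple of the envelope, whose transform is almost constant on the region. Write $\hat\psi(y)=\int e^{{\rm i}xy}\psi(x)\,dx$ and $\sigma(x)=s(2|x|)$. The function $\sigma$ is integrable.

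\begin{lemma}\label{lem:flat}
For large $p$ there is an even real function $\psi$ on $\R$ with
\[
|\psi|\le C_1T\sigma,\qquad\sup_{|y|\le1}|\hat\psi(y)-1|\le p^{-6},
\]
where $C_1=2400$.
\end{lemma}

\begin{proof}
Put $r_k=R_k/2$, so that $\sigma(x)=\prod_k\min\{1,r_k/|x|\}$. For an integer $J\ge3$, let $a_k=4/r_k$ for $1\le k\le J$, and let $a_0=1+\sum_{k=1}^Ja_k\le8T_J$. Define
\[
\psi_J(x)=\frac{\sin a_0x}{\pi x}\prod_{k=1}^J\frac{\sin a_kx}{a_kx}.
\]
Its transform is the indicator of $[-a_0,a_0]$ convolved with the uniform densities on the intervals $[-a_k,a_k]$. So $\hat\psi_J=1$ on $[-1,1]$. With $r=r_J$, we have $\sigma(r)=\prod_{k\le J}(r_k/r)>0$ and
\begin{equation}\label{eq:psi}
|\psi_J(x)|\le a_0\,\sigma(x)\quad(|x|\le r),\qquad
|\psi_J(x)|\le a_0\,4^{-J}\sigma(r)\,(r/|x|)^J\quad(|x|\ge r).
\end{equation}
We remove the part outside $[-r,r]$ in one of two ways.

\medskip\noindent\emph{Case 1: $T<e^4$ or $R_{150N}>150N/\sqrt T$.}
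Take $J=\lceil6\log p\rceil$, so that $J\le25N\log(eT)$ by \eqref{eq:N}. If $T<e^4$, then $J\le150N$ and $T_J\le150T$. Otherwise
\[
T_J\le T_{150N}+J/R_{150N}\le150T+\tfrac16\sqrt T\log(eT)\le151T.
\]
Let $\psi$ be the restriction of $\psi_J$ to $[-r,r]$. Then $|\psi|\le8T_J\sigma\le C_1T\sigma$. Since $r\sigma(r)\le r_1$, the discarded part has $L^1$ norm at most $2a_0r_14^{-J}$. This is at most $p^{-6}$ for large $p$.

\medskip\noindent\emph{Case 2: $T\ge e^4$ and $R_{150N}\le150N/\sqrt T$.}
Take $J=150N$, so that $a_0\le1200T$, and put $m=J-2$. For a real polynomial $P$ of degree at most $m$, write $I(P)=\int_{-r}^r|P|\sigma$. The function $P\psi_J$ is integrable, and $\hat\psi_J=1$ near zero. Hence $P(0)=\int P\psi_J$.

Expand $P$ in Legendre polynomials on $[-r,r]$. On the standard interval the $k$th one is bounded by one, and for $|y|\ge1$ it is bounded by $(2|y|)^k$. Thus, for $|x|\ge r$,
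\[
|P(x)|\le\frac{(m+1)^2}{2r}\Big(\frac{2|x|}r\Big)^m\int_{-r}^r|P|
\le\frac{(m+1)^2}{2r\,\sigma(r)}\Big(\frac{2|x|}r\Big)^mI(P).
\]
Together with \eqref{eq:psi}, this gives
\[
|P(0)|\le a_0I(P)+a_0\,4^{-J}(m+1)^22^m\,I(P)\le2a_0I(P).
\]
By the Hahn--Banach theorem in $L^1([-r,r],\sigma\,dx)$, there is a function $\psi$ supported on $[-r,r]$ such that $|\psi|\le2a_0\sigma\le C_1T\sigma$ and $\int P\psi=P(0)$ for all such $P$. Its even part has the same properties, so we may take $\psi$ even.

Expanding $e^{{\rm i}xy}$ to degree $m$, we obtain for $|y|\le1$
\[
|\hat\psi(y)-1|\le\|\psi\|_1\frac{r^{J-1}}{(J-1)!}\le CT\Big(\frac{eR_J}J\Big)^{J-1}\le C\,T^{1-(J-1)/4}\le C\,T^{-35N}.
\]
Here we used $eR_J/J\le e/\sqrt T\le T^{-1/4}$. Finally, \eqref{eq:N} and $T\ge e^4$ give $\log p\le5N\log T$. The error is therefore at most $Cp^{-7}\le p^{-6}$.
\end{proof}

Let $\Psi(\omega)=\psi(\omega_1)\psi(\omega_2)$. Since $2\max(|\omega_1|,|\omega_2|)\ge|\omega|$, we have $|\Psi(\omega)|\le(C_1T)^2s(|\omega|)$. Let $\Psi_+$ and $\Psi_-$ be its positive and negative parts. For small constants $c_2\le c_1$, put $\delta=c_2/(C_1T)^2$ and
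\[
f^1=c_1\mathbf 1\{|\omega|\le\tfrac12\}+\delta\Psi_+,\qquad
f^0=c_1\mathbf 1\{|\omega|\le\tfrac12\}+\delta\Psi_-.
\]
These functions are even and satisfy $0\le f^0,f^1\le2c_1s(|\omega|)$. Let $\eta^0,\eta^1$ be the corresponding covariances.

The envelope has moments of all orders, so the Gaussian fields with these covariances have smooth versions. On the unit square,
\[
\sup|G|\le\int\big(|G|+|\partial_1G|+|\partial_2G|+|\partial_1\partial_2G|\big).
\]
It follows that
\[
\tau(\eta^0)^2,\ \tau(\eta^1)^2\le Cc_1\int(1+|\omega|)^4s(|\omega|)\,d\omega.
\]
Choose $c_1\le\min\{A/2,1/64\}$ so small that both values of $\tau$ are at most $1/8$. Then choose $c_2\le c_1$ with $c_2\int s(|\omega|)\,d\omega\le c_1/2$. The transform of $c_1\mathbf 1\{|\omega|\le\frac12\}$ is at least $c_1/2$ on $[-1,1]^2$, so both covariances are nonnegative there. Every model with covariance $\eta^0$ or $\eta^1$ belongs to $\mathcal M$.

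For $y\in[-1,1]^2$, Lemma~\ref{lem:flat} gives
\[
|\eta^1(y)-\eta^0(y)-\delta|=\delta\,|\hat\psi(y_1)\hat\psi(y_2)-1|\le3\delta p^{-6}\le\min\{p^{-6},\delta/2\}.
\]
Lemma~\ref{lem:couple} now applies for any locations. Under some model with covariance $\eta^0$ or $\eta^1$, the estimator of $K_{ij}$ errs by at least $\delta/4=cT^{-2}$ with probability at least $1/3$.\qed

\end{document}
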